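# Decomposable Markov Decision Processes: A Semidefinite Approach with a Dimension-Free Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2016) proved that their fluid formulation bounds the optimal value of a decomposable Markov decision process at least as tightly as the approximate linear optimization and Lagrangian formulations. Their theorem does not estimate the remaining gap. We show that, with $M$ components and bounded rewards, this gap can be linear in $M$ for every horizon and every fixed order of the fluid formulation. We then give a semidefinite formulation that is never weaker and whose gap is at most $\varepsilon\sqrt M$ on every instance. Its size is polynomial when $\varepsilon$, the discount factor and the number of actions are fixed. Up to logarithms, the formulation of order $k$ converges at rate $k^{-2/3}$, with no assumption on the transition probabilities. Re-solving it yields a policy with a corresponding guarantee. For restless bandits with one activation per period and small passive rewards, polylogarithmic order gives additive error $\varepsilon$, whereas the fluid formulation can require order linear in $M$.

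*Keywords*: dynamic programming; Markov processes; semidefinite optimization; restless bandits.

## 1. Introduction

In a Markov decision process (MDP), a decision maker observes a state $\mathbf s(t)$, chooses an action $a(t)\in\mathcal A$, and seeks to maximize

$$\mathbb E\Big[\sum_{t\ge1}\beta^{t-1}g_{a(t)}(\mathbf s(t))\Big].$$

The MDP is *decomposable* if the state has $M$ components that earn additive rewards and move independently given the action. The state space is then exponential in $M$, so one looks for tractable upper bounds on the optimal value $J^*(\mathbf s)$.

Bertsimas and Mišić (2016) introduced a fluid linear optimization (LO) formulation that follows each component separately for $T$ periods. Their main theorem compares its value $Z_T^*$ with the approximate linear optimization (ALO) bound and with the alternate and classical Lagrangian relaxations (ALR and CLR):

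$$J^*\le Z_T^*\le Z^*_{\rm ALO}=Z^*_{\rm ALR}\le Z^*_{\rm CLR}.$$

They also suggested formulations of order $k$, which follow groups of $k$ components. They gave no rate of convergence, and their guarantee for the resulting policy assumes that the fluid solution is achievable.

These formulations have a common weakness: they allow one action to be strongly correlated with every component at once. No policy can do this when the components are independent. We remove the weakness by indexing the variables by past actions and requiring them to be positive semidefinite.

We make three contributions.

1. We define a formulation of order $k$ and horizon $T$, with value $Y_{k,T}$, that is at least as tight as the order-$k$ fluid value $Z_{k,T}$. For bounded component rewards, fixed $\beta$ and $|\mathcal A|$, and $k$ above a constant,
$$J^*\le Y_{k,T}\le Z_{k,T}\le Z_T^*,\qquad Y_{k,T}-J^*=O\Big(\sqrt M\,\frac{(\ln k)^{5/3}}{k^{2/3}}+\beta^TM\Big).$$
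The constants are explicit and polynomial in $1/(1-\beta)$ and $\ln|\mathcal A|$. The re-solving policy has a loss of the same order, without any achievability assumption.

2. We prove lower bounds. The order-$k$ fluid gap can be $\Omega(M/\sqrt k)$ for every $T$. Perfect information bounds with additive penalties can have gap $\Omega(\sqrt M)$. Our own gap can be $\Omega(\sqrt M/k)$, so the factor $\sqrt M$ above is sharp.

3. For bandit problems of the kind tested by Bertsimas and Mišić, order $O(\ln^4M)$ reduces our gap below any fixed $\varepsilon$. The fluid gap can remain constant up to order $M/8$.

Section 2 discusses related work. Section 3 gives the formulation and its guarantees, Section 4 the comparisons, and Section 5 the application to bandits. Section 6 concludes. The proofs are in the companion that follows the references.

## 2. Literature Review

The closest work is Bertsimas and Mišić (2016), which builds on de Farias and Van Roy (2003) and Adelman and Mersereau (2008). Since then, Brown and Zhang (2023) have bounded the difference between the ALO and Lagrangian values, and Nadarajah and Cire (2025) have matched the ALO bound with network formulations. These results compare relaxations with one another. Higher-order LO formulations go back to Sherali and Adams (1990) and, for restless bandits, to Bertsimas and Niño-Mora (2000).

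Information relaxations (Brown et al. 2010, Desai et al. 2012, Ye et al. 2014) can tighten the ALO and Lagrangian bounds. The recent bound of Soheili et al. (2026) lies between the ALO bound and the optimized perfect information bound for the same basis functions. Section 4.2 gives a lower bound for additive penalties.

When each component has its own action and budgets grow with $M$, first-order relaxations are often asymptotically tight (Brown and Smith 2020, Hong et al. 2026). Proposition 2 shows that this fails for a common action. Sampling methods can estimate values or select actions in large MDPs (Kearns et al. 2002, Beck et al. 2023, Anand and Qu 2024). Their guarantees are probabilistic, whereas a relaxation gives a deterministic upper bound.

Our semidefinite constraints are those of Lasserre (2001) and Parrilo (2003), and indexing by action sequences follows the sequence form of von Stengel (1996). Korda et al. (2017) and Schlosser et al. (2024) prove rates for moment hierarchies in optimal control, with bounds that depend on the state dimension.

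Two further ingredients are borrowed. Lemma EC.1 is a product-space version of a heat smoothing estimate of Mendel and Naor (2014); see also Eskenazis and Ivanisvili (2020). It uses the sector of analyticity of Liskevich and Perelmuter (1995). The moment argument in Lemma EC.4 is familiar from robust estimation (Kothari and Steurer 2017). We prove both in the form needed. To our knowledge, the positivity result in Lemma EC.2 and its application to MDPs are new.

## 3. Methodology

### 3.1. Problem Definition

The state space is a finite product $\mathcal S=\mathcal S^1\times\cdots\times\mathcal S^M$, with $|\mathcal S^m|\le n$. The action set $\mathcal A$ is finite, $|\mathcal A|\ge2$, and $\beta\in(0,1)$. Under action $a$, the components move independently, component $m$ according to the matrix $P_a^m$. Write $P_a=\bigotimes_mP_a^m$, so that $P_aq(\mathbf s)$ is the expected value of $q$ at the next state. The reward is $g_a(\mathbf s)=\sum_mg^m_{s^ma}$. Define

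$$H=\frac1{1-\beta},\qquad \Lambda=H\ln(2|\mathcal A|),\qquad \sigma^2=\max_{a}\sum_{m=1}^M\Big(\max_jg^m_{ja}-\min_jg^m_{ja}\Big)^2.$$

If all component rewards lie in $[0,1]$, then $\sigma\le\sqrt M$.

### 3.2. Fluid and Semidefinite Formulations

Let $\mathcal F_k$ be the span of the real functions on $\mathcal S$ that depend on at most $k$ components. It is preserved by each $P_a$. We use two cones of linear functionals on $\mathcal F_k$.

- $\mathcal L_k$ consists of the functionals that are nonnegative on every nonnegative function of at most $k$ components. These are the consistent families of nonnegative $k$-component marginals.
- $\mathcal Q_k$ consists of the $y\in\mathcal L_k$ with $y(q^2)\ge0$ for all $q\in\mathcal F_{\lfloor k/2\rfloor}$. This is one semidefinite constraint.

For $k,T\ge1$ and initial state $\mathbf s$, the *order-$k$ fluid formulation* has variables $x_{t,a}\in\mathcal L_k$. Its constraints are imposed for all $q\in\mathcal F_k$:

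$$\begin{aligned}
Z_{k,T}(\mathbf s)=\max\ &\textstyle\sum_{t=1}^{T+1}\sum_a\beta^{t-1}x_{t,a}(g_a)\\
\text{s.t. }&\textstyle\sum_ax_{1,a}(q)=q(\mathbf s),\\
&\textstyle\sum_ax_{t+1,a}(q)=\sum_ax_{t,a}(P_aq),\qquad 1\le t<T,\\
&\textstyle\sum_ax_{T+1,a}(q-\beta P_aq)=\sum_ax_{T,a}(P_aq).
\end{aligned}\tag{1}$$

For $k=1$ this is problem (3) of Bertsimas and Mišić, with $x^m_{ja}(t)=x_{t,a}(\mathbb I\{s^m=j\})$ and $A_a(t)=x_{t,a}(1)$. Thus $Z_{1,T}=Z_T^*$.

A *word* $w$ is a nonempty finite sequence of actions. Its length is $|w|$, and $g_w$ and $P_w$ refer to its last action. The *semidefinite formulation* has a variable $y_w\in\mathcal Q_k$ for each word of length at most $T+1$. Again the constraints hold for all $q\in\mathcal F_k$:

$$\begin{aligned}
Y_{k,T}(\mathbf s)=\max\ &\textstyle\sum_{|w|\le T+1}\beta^{|w|-1}y_w(g_w)\\
\text{s.t. }&\textstyle\sum_ay_a(q)=q(\mathbf s),\\
&\textstyle\sum_ay_{wa}(q)=y_w(P_wq),&&|w|<T,\\
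&\textstyle\sum_ay_{wa}(q-\beta P_aq)=y_w(P_wq),&&|w|=T.
\end{aligned}\tag{2}$$

For $|w|=t\le T$, the number $y_w(q)$ represents the expectation of $q(\mathbf s(t))$ on the event that the first $t$ actions form $w$. Words of length $T+1$ aggregate all later periods. The feasible set does not depend on the rewards.

### 3.3. Properties of the Semidefinite Formulation

**Proposition 1.** *Problem (2) has an optimal solution, its value is nonincreasing in $k$ and $T$, and for every $\mathbf s$,*

$$J^*(\mathbf s)\le Y_{k,T}(\mathbf s)\le Z_{k,T}(\mathbf s)\le Z_T^*(\mathbf s).$$

The proof is in Section EC.1. Our main result bounds the gap in the first inequality.

**Theorem 1.** *For every decomposable MDP, every $\mathbf s\in\mathcal S$, and all integers $T\ge1$ and $k\ge4\Lambda$,*

$$Y_{k,T}(\mathbf s)-J^*(\mathbf s)\le\Delta_{k,T}:=\sigma H\left[10\sqrt\Lambda\,\min\Big\{1,\frac{130(\Lambda\ln k)^{5/3}}{k^{2/3}}\Big\}+\beta^T\sqrt M\right].$$

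The proof occupies Sections EC.2–EC.4. We compare $y_w$ with the product law obtained by playing $w$ without feedback. The semidefinite constraints force $y_w$ to have a signed density of bounded $L^2$ norm under this law. We then resample each component with a small probability. This preserves flow conservation exactly and changes the objective only slightly. It also makes the negative part of the density small enough that Bellman's inequalities can be summed over all words up to a suitable length.

### 3.4. Re-solving Policy

**Algorithm 1** (Semidefinite re-solving policy).
Given $k$, $T$ and the current state $\mathbf s$, find an optimal solution $y$ of (2). Play an action $a$ that maximizes $y_a(1)$.

**Theorem 2.** *If $k\ge4\Lambda$, the expected discounted reward of Algorithm 1 from any state $\mathbf s$ is at least $J^*(\mathbf s)-H\Delta_{k,T}$.*

The proof, in Section EC.5, shows that every action with $y_a(1)>0$ comes within $\Delta_{k,T}$ of the maximum in Bellman's equation.

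## 4. Comparisons to Other Approaches

### 4.1. Higher-Order Fluid Formulations

In the *guessing instance*, $\mathcal S^m=\mathcal A=\{-1,1\}$ and $g^m_{ja}=ja$. At each transition, all components are replaced by independent fair signs. Here $\sigma=2\sqrt M$.

**Proposition 2.** *In the guessing instance, for any initial state:*

(a) *$Z_{k,T}-J^*\ge\beta H\big(M/\sqrt{3k}-\sqrt M\big)$ for all $T$ and all $k\le M$;*

(b) *there is an absolute constant $c>0$ such that, for every $k$,*
$$\liminf_{M\to\infty}\ \inf_T\ \frac{Y_{k,T}-J^*}{\sqrt M}\ge\frac{c\beta H}{k}.$$

By part (a), the fluid formulation needs $k=\Omega(M)$ even to reach a gap of $O(\sqrt M)$. Part (b) shows that the factor $\sigma$ in Theorem 1 is necessary and that the exponent $2/3$ cannot be raised above $1$. Propositions 2–4 are proved in Section EC.6.

### 4.2. Information Relaxations and the Fluid Heuristic

A perfect information bound reveals all future randomness and charges the penalty

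$$\sum_{t\ge1}\beta^t\big[V_t(\mathbf s(t+1))-P_{a(t)}V_t(\mathbf s(t))\big].$$

Call the penalty *additive* if each $V_t$ lies in $\mathcal F_1$. We allow $V_t$ to depend on the actions through period $t$.

**Proposition 3.** *Fix $\beta$. Among instances with two actions, four states per component and rewards in $[-1,1]$:*

(a) *there is a family on which every additive penalty leaves a gap of $\Omega(\sqrt M)$;*

(b) *there is a family on which the fluid heuristic of Bertsimas and Mišić, which plays an action maximizing $A_a(1)$, loses $\Omega(M)$ for every $T$.*

Part (a) is a worst-case comparison. We do not claim that (2) dominates information relaxations on every instance.

### 4.3. Comparison of Bounds and Formulation Sizes

Problem (2) has at most $2|\mathcal A|^{T+1}$ blocks, each of size $(Mn+1)^{O(k)}$. Given $\varepsilon\in(0,1)$, put $K=H^{3/2}\Lambda^{13/4}\varepsilon^{-3/2}$ and choose

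$$k=\big\lceil CK(\ln K)^{5/2}\big\rceil,\qquad T=\big\lceil H\ln(2H\sqrt M/\varepsilon)\big\rceil,\tag{3}$$

where $C$ is a sufficiently large absolute constant. Each of the two terms in $\Delta_{k,T}$ is then at most $\varepsilon\sigma/2$. Moreover, $|\mathcal A|^T\le|\mathcal A|(2H\sqrt M/\varepsilon)^\Lambda$. Combining this with the inequalities of Bertsimas and Mišić (2016, Theorems 2 and 3 and Corollary 1) quoted in Section 1 gives the following result.

**Corollary 1.** *With the parameters (3), at every initial state,*

$$Y_{k,T}-\varepsilon\sigma\ \le\ J^*\ \le\ Y_{k,T}\ \le\ Z_{k,T}\ \le\ Z_T^*\ \le\ Z^*_{\rm ALO}=Z^*_{\rm ALR}\ \le\ Z^*_{\rm CLR}.$$

*The last inequality applies whenever the CLR is defined. For fixed $\beta$, $|\mathcal A|$ and $\varepsilon$, problem (2) has size polynomial in $M$ and $n$.*

**Table 1.** Worst-case gaps as $M\to\infty$, for bounded rewards and fixed $\beta$, $|\mathcal A|$ and $k\ge4\Lambda$.

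| Formulation | Size | Gap |
|---|---|---|
| Fluid, any $T$ | $O(TMn)$ | $\Omega(M)$ |
| Order-$k$ fluid, any $T$ | $T(Mn)^{O(k)}$ | $\Omega(M/\sqrt k)$ |
| Perfect information, additive penalty | evaluated by simulation | $\Omega(\sqrt M)$ |
| Problem (2), $T=\lceil H\ln(Mk)\rceil$ | $(Mn)^{O(k)}$ | $O(\sqrt M\,k^{-2/3}\ln^{5/3}k)$ |

## 5. Application to Multiarmed Bandit Problems

Consider a restless bandit with $M\ge2$ arms and one activation per period, so that $\mathcal A=\{1,\dots,M\}$. Suppose active rewards lie in $[0,1]$ and passive rewards in $[0,M^{-1/2}]$. After rescaling, this covers all four families tested by Bertsimas and Mišić. Then $\sigma\le\sqrt2$ and $\Lambda=H\ln(2M)$, so (3) and Theorems 1 and 2 give the following.

**Corollary 2.** *Fix $\beta$ and $\varepsilon>0$. There are $k=O(\ln^4M)$ and $T=O(\ln M)$ such that, for every such bandit, $Y_{k,T}-J^*\le\varepsilon$ and Algorithm 1 loses at most $\varepsilon$.*

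The formulation has quasi-polynomial size. The fluid formulation can require exponential size for the same accuracy.

**Proposition 4.** *For every $M\ge8$ there is such a bandit, with two states per arm, for which $Z_{k,T}-J^*\ge\beta H/8$ for all $k\le M/8$ and all $T$.*

## 6. Conclusion

Action histories and semidefinite constraints turn the fluid bound into one with a uniform error guarantee. At polynomial size, the worst-case gap falls from order $M$ to $\varepsilon\sqrt M$. The guarantee is theoretical: the order prescribed by (3) is large, and we have not tested small orders numerically.

The best exponent of $k$ lies between $2/3$ and $1$ and remains open. The most direct route to exponent $1$ would replace the bound in Lemma EC.1 by $e^{-cd\theta}$. By duality, a recent counterexample to heat smoothing in $L^{4/3}$ (arXiv:2612.36345) rules out that replacement.

## References

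Adelman D, Mersereau AJ (2008) Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 56(3).

Anand E, Qu G (2024) Efficient reinforcement learning for global decision making in the presence of local agents at scale. arXiv:2403.00222.

arXiv:2612.36345 (2026) A counterexample to Mendel–Naor heat smoothing for $1<p<2$. Preprint.

Beck C, Jentzen A, Kleinberg K, Kruse T (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Bertsimas D, Mišić VV (2016) Decomposable Markov decision processes: A fluid optimization approach. *Oper. Res.* 64(6):1537–1555.

Bertsimas D, Niño-Mora J (2000) Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Oper. Res.* 48(1).

Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. *Management Sci.* 66(7).

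Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4).

Brown DB, Zhang J (2023) On the strength of relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 71(6).

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6).

Desai VV, Farias VF, Moallemi CC (2012) Pathwise optimization for optimal stopping problems. *Management Sci.* 58(12).

Eskenazis A, Ivanisvili P (2020) Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178.

Hong Y, Zhang X, Xie Q, Chen Y, Wang W (2026) Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learn.* 49.

Korda M, Henrion D, Jones CN (2017) Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems Control Lett.* 100.

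Kothari PK, Steurer D (2017) Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11(3).

Liskevich VA, Perelmuter MA (1995) Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123(4).

Mendel M, Naor A (2014) Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119.

Nadarajah S, Cire AA (2025) Self-adapting network relaxations for weakly coupled Markov decision processes. *Management Sci.* 71(2).

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Parrilo PA (2003) Semidefinite programming relaxations for semialgebraic problems. *Math. Programming* 96.

Schlosser C, Tacchi M, Lazarev A (2024) Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3).

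Soheili N, Nadarajah S, Yang B (2026) Weakly time-coupled approximation of Markov decision processes. arXiv:2603.12636.

von Stengel B (1996) Efficient computation of behavior strategies. *Games Econom. Behav.* 14(2).

Ye F, Zhu H, Zhou E (2014) Weakly coupled dynamic program: Information and Lagrangian relaxations. arXiv:1405.3363.

# Companion: Proofs

## EC.1. Preliminaries and Proof of Proposition 1

We use three elementary facts.

**(F1)** If $y\in\mathcal L_k$ and $g\in\mathcal F_1$, then $y(1)\min g\le y(g)\le y(1)\max g$. This follows by treating each component separately.

**(F2)** A product Markov kernel $P$ can be written as $Pq=\mathbb E[q\circ\Phi]$, where $\Phi$ applies independent random maps to the individual components. Composition with $\Phi$ does not enlarge the set of components on which a function depends. Hence, for $q\in\mathcal F_j$, the function $P(q^2)$ is an average of squares of members of $\mathcal F_j$. It also follows that $y\in\mathcal Q_k$ implies $y\circ P\in\mathcal Q_k$.

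**(F3)** Every feasible solution of (2) satisfies $y_a(q)=y_a(1)q(\mathbf s)$. Indeed, by the first constraint, $y_a$ annihilates every nonnegative function of at most $k$ components that is zero at $\mathbf s$. These functions and the constants span $\mathcal F_k$.

**Proof of Proposition 1.** Run an optimal policy, and let $I_w$ indicate that its action sequence begins with $w$. Define

$$y_w(q)=\mathbb E[I_w\,q(\mathbf s(|w|))]\quad(|w|\le T),$$

$$y_{wa}(q)=\mathbb E\Big[I_w\sum_{t>T}\beta^{t-T-1}q(\mathbf s(t))\,\mathbb I\{a(t)=a\}\Big]\quad(|w|=T).$$

These are integrals against nonnegative measures, so they lie in $\mathcal Q_k$. The constraints follow from the Markov property, with a telescoping sum for the last one. The objective equals $J^*(\mathbf s)$. Taking $q=1$ bounds the mass of every variable, so the feasible set is compact and the maximum is attained.

Given a feasible $y$, let $x_{t,a}$ be the sum of $y_w$ over words of length $t$ that end in $a$. This is feasible for (1) and has the same objective. Restricting functionals to a lower order gives monotonicity in $k$ for both problems.

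Finally, take a solution of (2) with horizon $T+1$. For $|w|=T$, replace $y_{wa}$ by $y_{wa}+\beta\sum_by_{wba}$, and drop the longer words. The result is feasible with horizon $T$ and has the same objective. ∎

## EC.2. Resampling Restores Positivity

Fix a product probability measure $\nu$ on $\mathcal S$. In this section, expectations and norms are under $\nu$. Let $E_m$ average out component $m$, and put

$$N=\sum_m(I-E_m),\qquad U_\zeta=e^{-\zeta N}.$$

Split the functions on each $\mathcal S^m$ into constants and functions of mean zero. This shows that $N$ is diagonalizable and that $\mathcal F_j$ is the sum of its eigenspaces for $0,\dots,j$. The operator $N$ is self-adjoint on $L^2(\nu)$. For $\theta\ge0$, the operator $U_\theta$ is the product Markov kernel that resamples each component with probability $1-e^{-\theta}$. Write $f^{\pm}=\max\{\pm f,0\}$.

**Lemma EC.1.** *Let $d\ge0$ be an integer, let $0<\theta\le4$, and let $q$ be real with $\|q\|_4\le1$. Some $v\in\mathcal F_d$ satisfies*

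$$\|U_\theta q-v\|_4\le\exp\big(-(d+1)\theta^{3/2}/4\big).$$

*Proof.* We first show that $U_\zeta$ is a contraction of complex $L^4$ when $|\arg\zeta|\le\pi/3$. For complex numbers $u,u'$, put $b=u-u'$ and $z_\lambda=u'+\lambda b$. Differentiating $z_\lambda\bar z_\lambda^2$ gives

$$(u-u')(u\bar u^2-u'\bar u'^2)=\int_0^1\big(2|z_\lambda|^2|b|^2+\bar z_\lambda^2b^2\big)\,d\lambda.$$

The integrand is a nonnegative multiple of a number of the form $2+e^{i\varphi}$. It therefore lies in the convex cone $\{|\arg z|\le\pi/6\}$.

Now let $u$ be a function, and let $u'$ be its value after component $m$ is resampled. The expectation of the left side is $2\mathbb E[(u-E_mu)u\bar u^2]$. Summing over $m$ shows that $\mathbb E[(Nu)u\bar u^2]$ lies in the same cone. For $u=U_{te^{i\vartheta}}q$ with $|\vartheta|\le\pi/3$, it follows that

$$\frac{d}{dt}\mathbb E|u|^4=-4\operatorname{Re}\big(e^{i\vartheta}\mathbb E[(Nu)u\bar u^2]\big)\le0.$$

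This proves the contraction property.

By duality, it suffices to bound $|F(\theta)|$, where $F(\zeta)=\mathbb E[f\,U_\zeta q]$ and $f$ is any real function orthogonal to $\mathcal F_d$ with $\|f\|_{4/3}\le1$. We have $|F|\le1$ on the sector $|\arg\zeta|\le\pi/3$. Also, $F$ is a polynomial in $z=e^{-\zeta}$ divisible by $z^{d+1}$.

The sector contains the segment $\operatorname{Re}\zeta=\pi/\sqrt3$, $|\operatorname{Im}\zeta|\le\pi$. So this polynomial is bounded by $1$ on the circle $|z|=e^{-\pi/\sqrt3}$. The Schwarz lemma gives

$$|F(\zeta)|\le e^{-(d+1)(4-\pi/\sqrt3)}\le e^{-2(d+1)}\qquad\text{when }\operatorname{Re}\zeta=4.$$

Consider $F(\zeta)\exp((d+1)\zeta^{3/2}/4)$ on the triangle $|\arg\zeta|\le\pi/3$, $\operatorname{Re}\zeta\le4$. On the slanted sides, $\operatorname{Re}\zeta^{3/2}=0$. On the vertical side, with $\vartheta=\arg\zeta$, concavity of $\ln\cos$ gives

$$\operatorname{Re}\zeta^{3/2}=8\cos(3\vartheta/2)/(\cos\vartheta)^{3/2}\le8.$$

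The product thus has modulus at most $1$ on the boundary. The maximum principle at $\zeta=\theta$ completes the proof. ∎

**Lemma EC.2.** *Suppose $f$ is real, $\|f\|_2\le1$, and $\mathbb E[fq^2]\ge0$ for all $q\in\mathcal F_d$. For $0<\theta\le4$ and every integer $r\ge1$,*

$$\mathbb E(U_{r\theta}f)^-\le4^{-r}+4\exp\big(-(d+1)\theta^{3/2}/4\big).$$

*Proof.* Put $\eta=\exp(-(d+1)\theta^{3/2}/4)$ and $u=U_\theta\,\mathbb I\{U_\theta f<0\}$. Then $0\le u\le1$. Lemma EC.1 provides $v\in\mathcal F_d$ with $\|u-v\|_4\le\eta$, and so

$$\|u^2-v^2\|_2\le\eta(2+\eta)\le3\eta.$$

Since $\mathbb E[fv^2]\ge0$, we obtain $\mathbb E[fu^2]\ge-3\eta$. Using self-adjointness and $0\le u(1-u)\le1/4$,

$$\mathbb E(U_\theta f)^-=-\mathbb E[fu]=-\mathbb E[fu^2]-\mathbb E[fu(1-u)]\le3\eta+\tfrac14\mathbb Ef^-.$$

The function $U_\theta f$ again satisfies both hypotheses. Its norm is at most $1$, and $\mathbb E[(U_\theta f)q^2]=\mathbb E[fU_\theta(q^2)]\ge0$ by (F2). Iterate $r$ times, starting from $\mathbb Ef^-\le1$. ∎

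## EC.3. Fluctuations Around Open-Loop Control

Assume $k\ge4\Lambda$, and set

$$p=2\lceil\Lambda\rceil,\qquad\gamma=e^{-1/(2H)},\qquad B=10\sigma H\sqrt\Lambda.$$

Since $\Lambda\ge\ln4$, we have $4\le p\le4\Lambda\le k$. Also $\beta\le\gamma^2$, $|\mathcal A|^{1/p}\le1/\gamma$, and $1/(\gamma(1-\gamma))\le5H$. Hence, for every integer $L\ge0$,

$$\sigma\sqrt p\sum_{t>L}\beta^{t-1}|\mathcal A|^{t/p}\le B\gamma^L.\tag{4}$$

Khintchine's inequality for fair signs states that $\|\sum_m\epsilon_mb_m\|_p\le\sqrt p\,(\sum_mb_m^2)^{1/2}$. By symmetrization, it gives, for every product law $\nu$,

$$\|g_a-\nu(g_a)\|_{L^p(\nu)}\le\sigma\sqrt p.\tag{5}$$

Let $c(\nu)$ be the supremum of the expected discounted reward over deterministic action sequences, when the initial state has law $\nu$. Clearly $c(\nu)\le\nu(J^*)$.

**Lemma EC.3.** *For every product law $\nu$, we have $\|J^*-c(\nu)\|_{L^p(\nu)}\le B$.*

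*Proof.* Draw $\mathbf s\sim\nu$ and independent random maps as in (F2), one for each period and action. For a word $w$, let $\mathbf s_w$ be the state reached by applying all its actions but the last. This state has a product law. Put

$$D=\sum_{t\ge1}\beta^{t-1}\max_{|w|=t}\big|g_w(\mathbf s_w)-\mathbb Eg_w(\mathbf s_w)\big|.$$

By (5), the $t$th maximum has $L^p$ norm at most $|\mathcal A|^{t/p}\sigma\sqrt p$. Thus $\|D\|_p\le B$ by (4).

Simultaneously for all action sequences, the realized discounted reward is within $D$ of that sequence's expected reward. So every policy earns at most $c(\nu)+D$ on each sample path, while fixed sequences earn arbitrarily close to $c(\nu)-D$ or more. Hence $|J^*(\mathbf s)-c(\nu)|\le\mathbb E[D\mid\mathbf s]$, and Jensen's inequality finishes the proof. ∎

Now fix the initial state $\mathbf s$. An *infinite solution* is a family $y_w\in\mathcal Q_k$, indexed by all words, such that

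$$\sum_ay_a(q)=q(\mathbf s),\qquad\sum_ay_{wa}(q)=y_w(P_wq)\qquad(q\in\mathcal F_k).$$

Put $\alpha_w=y_w(1)$. These numbers are the prefix probabilities of a random action sequence. Define product laws by $\nu_a=\delta_{\mathbf s}$ and $\nu_{wa}=\nu_wP_w$, and note that $\nu_{wa}$ does not depend on $a$. Let $G_w=g_w-\nu_w(g_w)$.

**Lemma EC.4.** *Every infinite solution satisfies:*

(a) *$y_w(q^2)\le\nu_w(q^2)$ for all $q\in\mathcal F_{\lfloor k/2\rfloor}$;*

(b) *$\sum_{|w|>L}\beta^{|w|-1}|y_w(G_w)|\le B\gamma^L$ for every integer $L\ge0$.*

*Proof.* Part (a) holds for $|w|=1$ by the initial constraint. If it holds for $w$, then (F2) gives

$$y_{wa}(q^2)\le y_w(P_w(q^2))\le\nu_w(P_w(q^2))=\nu_{wa}(q^2).$$

For (b) we may assume $\sigma>0$. For $\lambda>0$, the univariate polynomials $(1-1/p)\lambda+z^p/(p\lambda^{p-1})\pm z$ are nonnegative by Young's inequality. They are therefore sums of squares of polynomials of degree at most $p/2$. Substitute $z=G_w$, apply $y_w$, and use (a) and (5):

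$$|y_w(G_w)|\le(1-1/p)\lambda\alpha_w+\frac{(\sigma\sqrt p)^p}{p\lambda^{p-1}}.$$

With $\lambda=|\mathcal A|^{t/p}\sigma\sqrt p$, the right side sums to $\lambda$ over the words of length $t$. Now use (4). ∎

## EC.4. Proof of Theorem 1

Let $h_a=J^*-g_a-\beta P_aJ^*$, which is nonnegative by Bellman's equation. As before, $h_w$ refers to the last action of $w$. We prove the stronger statement that every feasible $y$, with objective value $\operatorname{val}(y)$, satisfies

$$\operatorname{val}(y)\le J^*(\mathbf s)-\sum_ay_a(1)h_a(\mathbf s)+\Delta_{k,T}.\tag{6}$$

**Step 1: Pass to an infinite solution.** Choose $a_0$ to maximize $\max g_a$ over $a$. Discard the variables of length $T+1$. For $|w|\ge T$, define recursively $y_{wa_0}=y_w\circ P_w$ and $y_{wa}=0$ for $a\ne a_0$. By (F2), this is an infinite solution. Let $W=\sum_w\beta^{|w|-1}y_w(g_w)$ be its value.

The discarded variables had total mass $H$, so by (F1) they contributed at most $\beta^TH\max g_{a_0}$. The new variables contribute at least $\beta^TH\min g_{a_0}$. Since $\max g_{a_0}-\min g_{a_0}\le\sigma\sqrt M$,

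$$\operatorname{val}(y)\le W+\beta^TH\sigma\sqrt M.$$

It remains to prove

$$W\le J^*(\mathbf s)-\sum_a\alpha_ah_a(\mathbf s)+B\min\{1,130(\Lambda\ln k)^{5/3}k^{-2/3}\}.\tag{7}$$

**Step 2: Bound the late periods.** Put $c_w=c(\nu_wP_w)$, and write $y_w(g_w)=\alpha_w\nu_w(g_w)+y_w(G_w)$. The terms $\alpha_w\nu_w(g_w)$ are the expected rewards of a random action sequence played without feedback. Together with Lemma EC.4(b), this gives, for every $L\ge1$,

$$W\le\sum_{|w|\le L}\beta^{|w|-1}y_w(g_w)+\beta^L\sum_{|w|=L}\alpha_wc_w+B\gamma^L.\tag{8}$$

Take $L=1$, and use (F3) and $c_a\le P_aJ^*(\mathbf s)$. This proves (7) when the minimum equals $1$. From now on, assume that it is smaller.

**Step 3: Choose parameters.** Set

$$d=\lfloor k/4\rfloor,\quad L=\lceil2H\ln k\rceil,\quad r=\lceil2L\ln|\mathcal A|+2\ln k\rceil,\quad\theta=(16r/k)^{2/3},\quad\tau=r\theta.$$

Since $k\ge6$, we have $d\ge1$, $\gamma^L\le1/k$, $L\le3H\ln k$ and $r\le6\Lambda\ln k$. Using $6^{5/3}16^{2/3}<126$,

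$$\tau+23/k\le130(\Lambda\ln k)^{5/3}k^{-2/3}<1.\tag{9}$$

In particular $\theta\le4$. Also $(d+1)\theta^{3/2}/4\ge r$, so the bound in Lemma EC.2 is at most

$$\delta:=5e^{-r}\le5|\mathcal A|^{-2L}k^{-2}.$$

**Step 4: Construct nearly nonnegative measures.** For $q\in\mathcal F_{2d}$, the Cauchy–Schwarz inequality for $y_w$ and Lemma EC.4(a) give

$$y_w(q)^2\le\alpha_w\,y_w(q^2)\le\alpha_w\,\nu_w(q^2).$$

Hence there is $f_w\in\mathcal F_{2d}$ with $y_w(q)=\nu_w(f_wq)$ on $\mathcal F_{2d}$ and $\nu_w(f_w^2)\le\alpha_w$. It satisfies the hypotheses of Lemma EC.2 under $\nu_w$.

Let $N_w$ be the operator $N$ for the law $\nu_w$. Put $u_w=e^{-\tau N_w}f_w$, and define $\mu_w(q)=\nu_w(u_wq)$ for *every* function $q$. Then

$$\nu_w(u_w)=\alpha_w,\qquad\nu_w(u_w^2)\le\alpha_w,\qquad\nu_w(u_w^-)\le\delta.\tag{10}$$

By self-adjointness, $\mu_w(q)=y_w(\psi(N_w)q)$, where $\psi(l)=e^{-\tau l}\,\mathbb I\{l\le2d\}$.

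These signed measures conserve flow exactly. On component $m$ we have the matrix identity $P_w^m(\mathbf 1\nu_{wa}^m)=(\mathbf 1\nu_w^m)P_w^m$. Thus $P_wN_{wa}=N_wP_w$, and therefore $P_w\psi(N_{wa})=\psi(N_w)P_w$. Since $N_{wa}$ does not depend on $a$, every function $q$ satisfies

$$\sum_a\mu_{wa}(q)=y_w(\psi(N_w)P_wq)=\mu_w(P_wq).$$

Also $\mu_a=\alpha_a\delta_{\mathbf s}$. Substituting $g_w=J^*-\beta P_wJ^*-h_w$ and telescoping gives

$$\sum_{|w|\le L}\beta^{|w|-1}\mu_w(g_w)+\beta^L\sum_{|w|=L}\mu_w(P_wJ^*)=J^*(\mathbf s)-\sum_{|w|\le L}\beta^{|w|-1}\mu_w(h_w).\tag{11}$$

The remaining steps compare (8) with (11).

**Step 5: Compare the rewards.** Since $N_wG_w=G_w$, we have $y_w(g_w)-\mu_w(g_w)=(1-e^{-\tau})y_w(G_w)$. Lemma EC.4(b) yields

$$\sum_{|w|\le L}\beta^{|w|-1}\big(y_w(g_w)-\mu_w(g_w)\big)\le\tau B.\tag{12}$$

**Step 6: Compare the continuation values.** Lemma EC.3 for the law $\nu_wP_w$, with Jensen's inequality, gives $\|P_wJ^*-c_w\|_{L^p(\nu_w)}\le B$. Let $p'=p/(p-1)$. Since $|z|^{p'}\le|z|+z^2$, (10) implies

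$$\sum_{|w|=L}\nu_w(|u_w|^{p'})\le2+2|\mathcal A|^L\delta\le3.$$

Hölder's inequality, applied jointly over words and states, gives

$$\beta^L\sum_{|w|=L}\big|\mu_w(P_wJ^*)-\alpha_wc_w\big|\le3B\beta^L|\mathcal A|^{L/p}\le3B/k.\tag{13}$$

**Step 7: Bound the Bellman slacks.** Let $\bar u_w$ be $u_w^+$ multiplied by a number in $[0,1]$ chosen so that its mean is $\alpha_w$. The difference $e_w=u_w-\bar u_w$ has mean zero, and its negative part is $u_w^-$. Hence $\|e_w\|_1\le2\delta$. Since $|e_w|\le|u_w|$, we also have $\|e_w\|_2\le1$. By interpolation, $\|e_w\|_{4/3}\le\sqrt{2\delta}$.

By Lemma EC.3, (5) and Step 6, each of $J^*$, $g_w$ and $\beta P_wJ^*$ is within $B$ of a constant in $L^4(\nu_w)$. So $h_w$ is within $3B$ of a constant. As $\bar u_wh_w\ge0$ and $e_w$ has mean zero,

$$\mu_w(h_w)\ge\nu_w(e_wh_w)\ge-3B\sqrt{2\delta}.$$

There are at most $2|\mathcal A|^L$ words of length at most $L$, and $6\sqrt{10}<19$. Evaluating the words of length one exactly, we obtain

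$$\sum_{|w|\le L}\beta^{|w|-1}\mu_w(h_w)\ge\sum_a\alpha_ah_a(\mathbf s)-19B/k.\tag{14}$$

Combining (8) with (11)–(14) gives

$$W\le J^*(\mathbf s)-\sum_a\alpha_ah_a(\mathbf s)+B(\tau+23/k).$$

By (9), this proves (7), and hence (6) and the theorem. ∎

## EC.5. Proof of Theorem 2

Let $y$ be optimal for (2). For each $a$ with $y_a(1)>0$, divide the variables whose words begin with $a$ by $y_a(1)$, and set all others to zero. By (F3), the result $y^{(a)}$ is feasible. If $y_a(1)=0$, all variables beginning with $a$ have mass zero and so vanish.

Thus $y$ is a convex combination of the $y^{(a)}$ with positive weights, and each $y^{(a)}$ is optimal. Applying (6) to $y^{(a)}$ and using $Y_{k,T}\ge J^*$ gives $h_a(\mathbf s)\le\Delta_{k,T}$. By telescoping, the loss of Algorithm 1 equals $\mathbb E\sum_t\beta^{t-1}h_{a(t)}(\mathbf s(t))$, which is at most $H\Delta_{k,T}$. ∎

## EC.6. Proofs of Propositions 2–4

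Suppose that every transition draws a fresh state from a product law $\nu$. Then $J^*(\mathbf s)=\max_ag_a(\mathbf s)+\beta H\,\nu(\max_ag_a)$.

Let $z_a\in\mathcal L_k$ satisfy $\sum_az_a=\nu$ on $\mathcal F_k$. Choose a greedy action in period one. Set $x_{t,a}=z_a$ for $2\le t\le T$, and $x_{T+1,a}=Hz_a$. This is feasible for (1), so

$$Z_{k,T}-J^*\ge\beta H\Big[\sum_az_a(g_a)-\nu(\max_ag_a)\Big].\tag{15}$$

If all $z_a$ lie in $\mathcal Q_k$, the same bound holds for $Y_{k,T}$. To see this, take $y_{wa}=y_w(1)z_a$ for $|w|<T$ and $y_{wa}=Hy_w(1)z_a$ for $|w|=T$.

Below, $\xi_1,\xi_2,\dots$ are independent fair signs and $X_j=\xi_1+\dots+\xi_j$. We set $\operatorname{sgn}0=1$.

**Proof of Proposition 2(a).** Define $z_a$ on the monomial basis of $\mathcal F_k$ by

$$z_a\Big(\prod_{m\in I}s^m\Big)=\mathbb E\big[\mathbb I\{\operatorname{sgn}X_k=a\}\,\xi_1\cdots\xi_{|I|}\big].$$

By exchangeability, its restriction to any $k$ components is a nonnegative measure. Moreover $\sum_az_a=\nu$, and $\sum_az_a(g_a)=M\,\mathbb E|X_k|/k$. Hölder's inequality gives

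$$\mathbb E|X_k|\ge(\mathbb EX_k^2)^{3/2}/(\mathbb EX_k^4)^{1/2}\ge\sqrt{k/3}.$$

Since $\nu(\max_ag_a)=\mathbb E|X_M|\le\sqrt M$, the claim follows from (15). ∎

**Proof of Proposition 2(b).** Let $X=\sum_ms^m$, $\omega=\sqrt{12k}$ and $\phi=-\cos(\omega X/\sqrt M)$. Let $\phi_0$ be the orthogonal projection of $\phi$ onto $\mathcal F_k$, and put $\eta=3^k\|\phi_0\|_2$. Define

$$z_a(q)=\frac1{1+\eta}\,\nu\Big(q\Big[\mathbb I\{\operatorname{sgn}X=a\}(1+\phi)+\frac{\eta-\phi_0}2\Big]\Big).$$

Then $\sum_az_a=\nu$ on $\mathcal F_k$. Bonami's inequality (O'Donnell 2014, Chapter 9) states that $\|q\|_4^2\le3^k\|q\|_2^2$ for $q\in\mathcal F_k$ on the uniform cube. It implies $\nu((\eta-\phi_0)q^2)\ge0$ for all such $q$. Every nonnegative function of at most $k$ components is such a square. Hence $z_a\in\mathcal Q_k$, and

$$\sum_az_a(g_a)=\frac{\nu(|X|(1+\phi))}{1+\eta}.$$

To bound $\eta$, put $b=\omega/\sqrt M$ and expand $e^{ibX}=\prod_m(\cos b+is^m\sin b)$. This gives

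$$\|\phi_0\|_2^2\le\mathbb P\big(\operatorname{Bin}(M,\sin^2b)\le k\big)\le2^k\big(1-\tfrac12\sin^2b\big)^M.$$

The right side tends to $2^ke^{-6k}$, so $\limsup_M\eta\le4^{-k}$.

By the central limit theorem and uniform integrability, $\nu(|X|)/\sqrt M\to\sqrt{2/\pi}$ and

$$\frac{\nu(|X|\phi)}{\sqrt M}\to-\sqrt{\frac2\pi}\int_0^\infty xe^{-x^2/2}\cos(\omega x)\,dx=\sqrt{\frac2\pi}\,\big(\omega^{-2}+O(\omega^{-4})\big).$$

The last equality follows by repeated integration by parts. The version of (15) for $Y_{k,T}$ now proves the claim for all $k$ above an absolute constant. Monotonicity in $k$ extends it to every $k$ after decreasing $c$. ∎

**Proof of Proposition 3.** Let $\mathcal A=\{-1,1\}$ and $\mathcal S^m=\{0,-1,1,\partial\}$, and fix $0\le\kappa\le M$. All components start at $0$. The dynamics of each component are as follows.

- At $0$, action $-1$ pays $\beta\kappa/M$ and leads to $\partial$. Action $1$ pays nothing and leads to an independent fair sign.
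- At $j=\pm1$, action $a$ pays $ja$ and leads to $\partial$.
- The state $\partial$ is absorbing and pays nothing.

Thus $J^*=\beta\max\{\kappa,\mathbb E|X_M|\}$.

For (a), take $\kappa=\mathbb E|X_M|$. Only the first transition under action $1$ is random. An additive penalty therefore gives the bound $\beta\,\mathbb E\max\{\kappa,|X_M|-\ell(\xi)\}$ for some linear form $\ell$. Averaging over $\xi$ and $-\xi$ and using convexity, this is at least $J^*+\beta\,\mathbb E(|X_M|-\kappa)^+$. The last term is $\Omega(\sqrt M)$ by the central limit theorem.

For (b), take $\kappa=M/2$ with $M>4$. A first-order fluid solution that gives weight $\alpha$ to action $1$ in period one has value at most $\beta M(1+\alpha)/2$. The value $\beta M$ is attained by copying to every component the one-component policy that plays $1$ and then matches its own sign. So every optimal fluid solution has $\alpha=1$. The heuristic plays $1$ and loses at least $\beta(M/2-\sqrt M)$. ∎

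**Proof of Proposition 4.** Each arm has states $\{0,1\}$. At every transition it is redrawn independently, and equals $1$ with probability $1/M$. The active arm pays its state, and passive arms pay nothing. Then $\nu(\max_ag_a)=1-(1-1/M)^M\le3/4$.

Let $\rho=(1-1/M)^{k-1}\ge7/8$, and let $\mathbf e_a$ be the state in which only arm $a$ equals $1$. Put $z_a=(\rho/M)\delta_{\mathbf e_a}$, and consider the remainder $\nu-\sum_az_a$ on any $k$ arms. It assigns mass $\rho(k-1)/M$ to the all-zero pattern and mass zero to each pattern with a single $1$. Every other pattern keeps its mass under $\nu$.

The remainder therefore lies in $\mathcal L_k$, and we add it to $z_1$. Now $\sum_az_a=\nu$ and $\sum_az_a(g_a)\ge\rho$. By (15), $Z_{k,T}-J^*\ge\beta H/8$. ∎
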